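# ModSkip: Linear Speedup for Compressed Federated Learning without Local Smoothness, with a Matching Bit Lower Bound in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for error feedback (EF) in nonconvex federated learning depend on the smoothness of the local losses, even when they are stated for arbitrary data heterogeneity. We remove this dependence. We assume only that the *average* loss is $L$-smooth with initial gap at most $\Delta$, and that the $n$ clients have unbiased stochastic gradients with variance at most $\sigma^2$. For any $\delta$-contractive uplink compressor, our method ModSkip finds an $\epsilon$-stationary point using $O\big(\frac{L\Delta\log(n+1)}{\delta\epsilon^2}\big)$ rounds and $O\big(\frac{L\Delta\sigma^2}{n\epsilon^4}+\frac{L\Delta}{\epsilon^2}\big)$ stochastic gradients per client. These are the orders obtained for EFSkip by Bao et al. (2025), with the global smoothness constant in place of the local one. With plain rounding in place of the compressor, ModSkip sends $O\big(nd\log(n+1)\frac{L\Delta}{\epsilon^2}\big)$ uplink bits in dimension $d$.

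We prove that this bit count is optimal for this problem class, including the logarithm. For $n\ge2$, $\sigma>0$, $\epsilon^2$ below a constant multiple of $L\Delta$, any fixed gradient budget, and all sufficiently large $d$, every randomized interactive protocol needs $\Omega\big(nd\log n\,\frac{L\Delta}{\epsilon^2}\big)$ bits. The hard instances have very large local smoothness constants.

## 1 Introduction

Federated learning trains one model on data that remain with the clients (McMahan et al. 2017). The underlying problem is

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\qquad f_i(x):=\mathbb E_{\xi_i\sim\mathcal D_i}[f_i(x;\xi_i)],\tag{1}$$

where client $i$ can sample only from $\mathcal D_i$ and the losses may be nonconvex. We seek an *$\epsilon$-solution*, that is, a random point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. We study the distributed setting with a central server and full participation, and we count only messages sent by clients.

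### 1.1 Communication compression and error feedback

Error feedback (Seide et al. 2014) makes biased compression usable by retransmitting what the compressor dropped. In EF21 (Richtárik, Sokolov, and Fatkhullin 2021), the server keeps an estimate of each local gradient and receives compressed corrections to it. Momentum improves the sample complexity of this scheme (Fatkhullin, Tyurin, and Richtárik 2023). NEOLITHIC (Huang et al. 2022; He et al. 2023) and EFSkip (Bao et al. 2025) spend several rounds on each stochastic gradient. For EFSkip, a skipsize of $s=\log_{1/(1-\delta)}(n+2)$ rounds gives a gradient complexity that is free of $\delta$ and has linear speedup in $n$.

All these methods transmit the local gradients individually. They are therefore affected by large local variations that cancel in the average.

**A counter-example.** Take $n=2$, $d=1$, $\sigma=0$, and

$$f_{1}(x)=\tfrac12(x-1)^2+\tfrac\lambda2x^2,\qquad f_{2}(x)=\tfrac12(x-1)^2-\tfrac\lambda2x^2.$$

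The average is $\frac12(x-1)^2$ for every $\lambda$. Let $\mathcal C(v)=v$ for $v\le0$ and $\mathcal C(v)=v/2$ for $v>0$, so that $\delta=3/4$.

Run EFSkip from $x_0=0$ with stepsize $\eta$ and skipsize $s$. Let $x_k$ be the $k$-th model, $D_k=x_k-x_{k-1}$, and let $e_i^k$ be $\nabla f_i(x_k)$ minus its estimate. Then $e_i^0=0$, $D_1=\eta$, and $e_i^k=2^{-s}(e_i^{k-1}+(1\pm\lambda)D_k)_+$. If the steps have at least doubled so far, then $x_k\le2D_k$, and

$$D_{k+1}=-\eta(x_k-1)+\tfrac\eta2(e_1^k+e_2^k)\ge\eta(2^{-s-1}\lambda-2)D_k.$$

Hence the iterates diverge geometrically once $\lambda\ge2^{s+2}(1+1/\eta)$. No choice of $\eta$ and $s$ based on $f$ alone makes EFSkip converge.

### 1.2 Data heterogeneity and linear speedup

Assuming that each $f_i$ is $\bar L$-smooth does restrict heterogeneity, because it forces $\nabla f_i-\nabla f$ to be $2\bar L$-Lipschitz. Methods for unbiased compressors, such as MARINA (Gorbunov et al. 2021) and DASHA (Tyurin and Richtárik 2023), also depend on local smoothness. Uncompressed minibatch SGD does not, since it uses only the averaged gradient.

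We ask whether a compressed method can have the same property while keeping linear speedup, and how much communication this requires.

## 2 Contributions

We answer both questions. Table 1 compares the upper bounds.

| Algorithm | Communication rounds | Stochastic gradients per client | Local smoothness required |
|---|---|---|---|
| EF21-SGD (Fatkhullin et al. 2021) | $O\big(\frac{\bar L\Delta}{\delta\epsilon^2}\big)$ | $O\big(\frac{\bar L\Delta\sigma^2}{\delta^3\epsilon^4}+\frac{\bar L\Delta}{\delta\epsilon^2}\big)$ | Yes |
| EF21-SGDM (Fatkhullin, Tyurin, and Richtárik 2023) | $O\big(\frac{\bar L\Delta}{\delta\epsilon^2}\big)$ with large batches | $O\big(\frac{L\Delta\sigma^2}{n\epsilon^4}\big)$ as $\epsilon\to0$, with batch size 1 | Yes |
| NEOLITHIC (He et al. 2023) | $\tilde O\big(\frac{\bar L\Delta\sigma^2}{n\epsilon^4}+\frac{\bar L\Delta}{\delta\epsilon^2}\big)$ | same as rounds | Yes |
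| EFSkip (Bao et al. 2025, Theorem 1) | $O\big(\frac{s\bar L\Delta}{\epsilon^2}\big)$ | $O\big(\frac{\bar L\Delta\sigma^2}{n\epsilon^4}+\frac{\bar L\Delta}{\epsilon^2}\big)$ | Yes |
| **ModSkip (Theorem 1)** | $O\big(\frac{sL\Delta}{\epsilon^2}\big)$ | $O\big(\frac{L\Delta\sigma^2}{n\epsilon^4}+\frac{L\Delta}{\epsilon^2}\big)$ | **No** |

*Table 1: Complexity of finding an $\epsilon$-solution. Here $s=1+\log_{1/(1-\delta)}(n+2)$, $L$ is the smoothness constant of $f$, and $\bar L\ge L$ is a common smoothness constant of the $f_i$. Some analyses allow an average of the local constants. Initialization terms of earlier methods are omitted; our bounds have none.*

**Computation complexity.** ModSkip uses as many gradients as uncompressed minibatch SGD, up to an absolute constant. The ratio $\bar L/L$ may be arbitrarily large or infinite. The local gradients at the starting point may also be arbitrary.

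**Communication complexity.** The same ratio disappears from the number of rounds. Theorem 2 shows that the bit count of ModSkip cannot be improved by more than a constant factor, provided $\sigma>0$ and $d$ is large relative to the other parameters and the gradient budget.

Theorem 2 covers arbitrary encodings and arbitrary interaction. In contrast, the nonconvex lower bounds of Huang et al. (2022) and He et al. (2023) concern zero-respecting algorithms and a prescribed compressor. The bit lower bounds of Korhonen and Alistarh (2021) and Kim (2026) use convex quadratics and do not have the factor $L\Delta/\epsilon^2$.

When $\bar L$ is comparable to $L$, our upper bounds have the same order as those of EFSkip, and Theorem 2 makes no claim about that smaller class.

### 2.1 ModSkip vs. the previous EFSkip framework

We keep the repeated compression of residuals from NEOLITHIC and EFSkip, but change the vector being sent. A client sends its rotated gradient *modulo a grid*. Reduction modulo a grid commutes with addition, so the server can recover the average whenever it already knows the average approximately. It never recovers a local gradient.

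This principle is due to Körner and Marton (1979), and Krithivasan and Pradhan (2009) developed it for real sources. The closest work is Bonawitz et al. (2019). They combine modular wrapping with the random rotation of Suresh et al. (2017) and observe that only the sum must be in range. They tune the grid from observed data and leave its effect on convergence open. Lu and De Sa (2020) use a modulo operation to exchange nearby models in decentralized training.

The main difficulty is that one large noise sample can cause a wrong decoding, which then corrupts later reference points. We control this under a variance bound alone by clipping the decoded increment and arranging the references in a binary indexed tree (Fenwick 1994).

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, $f^*=\inf f$, and $\|V\|_{L^2}=(\mathbb E\|V\|^2)^{1/2}$. The map $\mathrm{wrap}(\cdot)$ reduces each coordinate modulo 1 into $[-\frac12,\frac12)$. The map $\mathrm{clip}_r$ is the Euclidean projection onto the ball of radius $r$ about the origin. Constants hidden by $O(\cdot)$ are absolute.

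**Definition 1 (Compression operator).** A randomized map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is *$\delta$-contractive*, with $\delta\in(0,1]$, if $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2$ for all $v$. Each call uses fresh randomness.

**Assumption 1 (Global smoothness).** The gradient of $f$ is $L$-Lipschitz, and $f(x^0)-f^*\le\Delta$.

**Assumption 2 (Stochastic gradient).** Each $f_i$ is differentiable. A call by client $i$ at $x$ returns $\nabla f_i(x;\xi_i)$ for a fresh independent sample $\xi_i$. This vector has mean $\nabla f_i(x)$ and satisfies $\mathbb E\|\nabla f_i(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$.

Nothing else is assumed about the local losses.

## 4 ModSkip for the Distributed Setting

### 4.1 ModSkip-SGD algorithm

The algorithm runs for $T=2^J$ iterations. For $1\le t<T$, let the *level* $j(t)$ be the largest $j$ such that $2^j$ divides $t$, and let the *parent* be $p(t)=t-2^{j(t)}$. Set $j(0)=J$. Level $j$ uses the precision, minibatch size and skipsize

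$$\theta_j=\frac{4^{-j}}{10},\qquad b_j=\Big\lceil b\Big(\frac{16}9\Big)^j\Big\rceil,\qquad s_j=\Big\lceil2\log_{\frac1{1-\delta}}\big(2^{17+6j}n\big)\Big\rceil,$$

with $s_j=1$ if $\delta=1$. Fix an orthogonal matrix $H$ whose entries have magnitude at most $\sqrt{2/d}$, for example the orthonormal discrete cosine transform.

**Algorithm 1: ModSkip-SGD**

*Input:* $x^0$, $L$, $\Delta$, stepsize $\eta$, base minibatch size $b$, horizon $T$.

For $t=0,\dots,T-1$, with $j=j(t)$:

1. The server sets $(g,r)=(0,\sqrt{2L\Delta})$ if $t=0$, and $(g,r)=(g^{p(t)},L\|x^t-x^{p(t)}\|)$ otherwise. If $r=0$, it sets $g^t=g$ and goes to Step 6.
2. The server draws a diagonal matrix $\Sigma$ of independent uniform signs. It sets $Q=H\Sigma$ and $M=84r/(\theta_j^2\sqrt d)$, and broadcasts $x^t$, $\Sigma$ and $M$.
3. Client $i$ averages $b_j$ stochastic gradients at $x^t$ to get $y_i$, and forms $z_i=\mathrm{wrap}(Qy_i/(nM))$.
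4. Starting from $c_i=0$, client $i$ repeats the following for $s_j$ rounds: it sends $\mathcal C(z_i-c_i)$, and both sides add this message to $c_i$.
5. The server computes $w=M\,\mathrm{wrap}\big(\sum_ic_i-Qg/M\big)$ and $g^t=g+\mathrm{clip}_r(Q^\top w)$.
6. The server sets $x^{t+1}=x^t-\eta g^t$.

*Output:* $\hat x$ chosen uniformly from $x^0,\dots,x^{T-1}$.

**Rounded variant.** Replace Step 4 as follows. Divide $[-\frac12,\frac12)$ into $2^{k_j}$ equal cells, where $k_j=\lceil\log_2n\rceil+17+6j$. Each client sends the cell index of each coordinate of $z_i$, and $c_i$ is the vector of cell midpoints.

### 4.2 Theoretical results of ModSkip-SGD

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon^2\le L\Delta$. Set $\eta=\frac1{2L}$ and $b=\max\{1,\frac{400\sigma^2}{n\epsilon^2}\}$, and let $T$ be the smallest power of two with $T\ge10L\Delta/\epsilon^2$. Then Algorithm 1, with any $\delta$-contractive compressor or in its rounded variant, returns an $\epsilon$-solution of (1). The following bounds hold on every run.*

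*i) Communication complexity. With a $\delta$-contractive compressor,*

$$\#\mathrm{rounds}\le T\Big(1+2\log_{\frac1{1-\delta}}(2^{23}n)\Big)=O\Big(\frac{L\Delta\log(n+1)}{\delta\epsilon^2}\Big),$$

*where the logarithm to base $\frac1{1-\delta}$ is read as 0 if $\delta=1$. In the rounded variant, each client sends at most $dT(\log_2n+24)$ bits.*

*ii) Computation complexity. For each client,*

$$\#\mathrm{gradients}\le T(1+9b)=O\Big(\frac{L\Delta\sigma^2}{n\epsilon^4}+\frac{L\Delta}{\epsilon^2}\Big).$$

The proof is in Appendix A. We have not optimized the constants.

Both terms in ii) are necessary in high dimension. The first follows from Arjevani et al. (2023) applied to identical clients. The second follows from Carmon et al. (2020) applied to $f_1=nf$ and $f_2=\dots=f_n=0$.

For top-$k$ with exact real entries, $\lceil d/k\rceil$ rounds transmit a vector without error, so independence from the local losses is immediate for that compressor. The content of i) is that it holds for every contractive compressor and for messages of finite length.

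## 5 Lower Bound for the Distributed Setting

### 5.1 Communication protocols

**Definition 2 (Protocol).** All parties share a random seed and see a common transcript of bits. At each step, the seed and transcript determine whether to stop and, if not, which client acts. That client may make adaptive oracle calls and then appends one bit. Its choices are arbitrary measurable functions of the seed, the transcript and its own oracle answers. The output $\hat x$ is a function of the seed and the final transcript.

In an *$(N,B)$-protocol*, each client makes at most $N$ calls and the transcript has at most $B$ bits, whatever the oracle answers are.

Server broadcasts are free in this model, because every client can compute them. Private randomness can be included in the seed. The rounded variant of Algorithm 1 is such a protocol.

### 5.2 Theoretical results

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $N\ge1$, $L,\Delta,\sigma>0$ and $0<\epsilon^2\le cL\Delta$. There is $d_0=d_0(n,N,L,\Delta,\sigma,\epsilon)$ such that, for $d\ge d_0$, every $(N,B)$-protocol that returns an $\epsilon$-solution for all instances satisfying Assumptions 1 and 2 has*

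$$B\ge c\,nd\log n\cdot\frac{L\Delta}{\epsilon^2}.$$

The hard local losses are infinitely differentiable. Their smoothness constants are finite but grow with the parameters, including $d$.

**Corollary 1.** *Under the conditions of Theorem 2, suppose $N$ is at least the gradient count in Theorem 1. Then the optimal number of uplink bits is $\Theta(nd\log n\cdot L\Delta/\epsilon^2)$. A protocol in which each client sends $O(\delta d)$ bits per round needs $\Omega\big(\frac{L\Delta\log n}{\delta\epsilon^2}\big)$ rounds.*

The proof of Theorem 2 has three parts.

- **Estimating a sum (Appendix B).** Estimating a $D$-dimensional Gaussian vector from additive shares costs $\Omega(nD\log n)$ bits. Related $n\log n$ bounds are known for discrete scalar sums (Viola 2015; Apon, Katz, and Malozemoff 2013). Our argument uses an auxiliary variable that makes the inputs conditionally independent, as in Ozarow (1980) and Wagner and Anantharam (2008). It also uses the orthogonality step from the inequality of Stam (1959).
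- **A hard function (Appendix C).** We build a chain of hidden directions in the style of Carmon et al. (2020). We add gates so that each direction is revealed only near one point. This forces a protocol to learn a constant fraction of the directions with constant correlation.
- **The reduction (Appendix D).** We add rapidly oscillating terms that cancel across clients, so that each client sees only its own share of the directions. Prescribing a gradient outside a small set in this way is the idea of Alberti (1991).

## References

Alberti, G. 1991. A Lusin type theorem for gradients. *Journal of Functional Analysis*, 100.

Apon, D.; Katz, J.; and Malozemoff, A. J. 2013. One-round multi-party communication complexity of distinguishing sums. arXiv:1301.4269.

Arjevani, Y.; Carmon, Y.; Duchi, J. C.; Foster, D. J.; Srebro, N.; and Woodworth, B. 2023. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199.

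Bao, H.; Chen, P.; Sun, Y.; and Li, Z. 2025. EFSkip: A new error feedback with linear speedup for compressed federated learning with arbitrary data heterogeneity. In *AAAI*.

Bonawitz, K.; Salehi, F.; Konečný, J.; McMahan, B.; and Gruteser, M. 2019. Federated learning with autotuned communication-efficient secure aggregation. arXiv:1912.00131.

Carmon, Y.; Duchi, J. C.; Hinder, O.; and Sidford, A. 2020. Lower bounds for finding stationary points I. *Mathematical Programming*, 184.

Fatkhullin, I.; Sokolov, I.; Gorbunov, E.; Li, Z.; and Richtárik, P. 2021. EF21 with bells & whistles. arXiv:2110.03294.

Fatkhullin, I.; Tyurin, A.; and Richtárik, P. 2023. Momentum provably improves error feedback! In *NeurIPS*.

Fenwick, P. M. 1994. A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 24.

Gorbunov, E.; Burlachenko, K.; Li, Z.; and Richtárik, P. 2021. MARINA: Faster non-convex distributed learning with compression. In *ICML*.

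Guo, D.; Shamai, S.; and Verdú, S. 2005. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51.

He, Y.; Huang, X.; Chen, Y.; Yin, W.; and Yuan, K. 2023. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612.

Huang, X.; Chen, Y.; Yin, W.; and Yuan, K. 2022. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. In *NeurIPS*.

Kim, M. 2026. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703.

Korhonen, J. H.; and Alistarh, D. 2021. Towards tight communication lower bounds for distributed optimisation. In *NeurIPS*.

Körner, J.; and Marton, K. 1979. How to encode the modulo-two sum of binary sources. *IEEE Transactions on Information Theory*, 25.

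Krithivasan, D.; and Pradhan, S. S. 2009. Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function. *IEEE Transactions on Information Theory*, 55.

Lu, Y.; and De Sa, C. 2020. Moniqua: Modulo quantized communication in decentralized SGD. In *ICML*.

McMahan, B.; Moore, E.; Ramage, D.; Hampson, S.; and y Arcas, B. A. 2017. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*.

Ozarow, L. 1980. On a source-coding problem with two channels and three receivers. *Bell System Technical Journal*, 59.

Richtárik, P.; Sokolov, I.; and Fatkhullin, I. 2021. EF21: A new, simpler, theoretically better, and practically faster error feedback. In *NeurIPS*.

Seide, F.; Fu, H.; Droppo, J.; Li, G.; and Yu, D. 2014. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. In *Interspeech*.

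Stam, A. J. 1959. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2.

Suresh, A. T.; Yu, F. X.; Kumar, S.; and McMahan, H. B. 2017. Distributed mean estimation with limited communication. In *ICML*.

Tyurin, A.; and Richtárik, P. 2023. DASHA: Distributed nonconvex optimization with communication compression and optimal oracle complexity. In *ICLR*.

Viola, E. 2015. The communication complexity of addition. *Combinatorica*, 35.

Wagner, A. B.; and Anantharam, V. 2008. An improved outer bound for multiterminal source coding. *IEEE Transactions on Information Theory*, 54.

## A Proof of Theorem 1

**Lemma 1 (One aggregation).** *Fix $y_1,\dots,y_n$, $g$, $r$ and $j$ in an iteration of either variant. Let $v=\frac1n\sum_iy_i-g$ and $\hat v=g^t-g$. Then*

$$\|\hat v-\mathrm{clip}_r(v)\|_{L^2}\le\theta_j(r+\|v\|).$$

*Proof.* The claim is trivial if $r=0$. Otherwise write $\theta=\theta_j$ and $\Lambda=2^{17+6j}n$, so that $\Lambda\ge126n/\theta^3$.

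We have $\|z_i\|\le\sqrt d/2$, and each round multiplies $\mathbb E\|z_i-c_i\|^2$ by at most $1-\delta$. Hence $\|c_i-z_i\|_{L^2}\le\sqrt d/(2\Lambda)$. The rounded variant satisfies the same bound. For $q=M\sum_i(c_i-z_i)$, this gives

$$3\|q\|_{L^2}\le\frac{3Mn\sqrt d}{2\Lambda}=\frac{126nr}{\theta^2\Lambda}\le\theta r.$$

Modulo $\mathbb Z^d$, the sum $\sum_iz_i$ equals $Q(v+g)/M$. Therefore $w=M\,\mathrm{wrap}((Qv+q)/M)$.

For real numbers $\alpha,\beta$ we claim that

$$|M\,\mathrm{wrap}((\alpha+\beta)/M)-\alpha|\le3|\beta|+12\alpha^2/M.$$

If $|\alpha|,|\beta|<M/4$, the left side equals $|\beta|$. In all cases it is at most $M/2+|\alpha|$. This is at most $12\alpha^2/M$ if $|\alpha|\ge M/4$, and at most $3|\beta|$ if $|\alpha|<M/4\le|\beta|$. The claim follows.

Each $(Qv)_k$ is a sum of independent signs with variance at most $2\|v\|^2/d$. Thus $\mathbb E\sum_k(Qv)_k^4\le12\|v\|^4/d$, and

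$$\|w-Qv\|_{L^2}\le\theta r+\frac{12\sqrt{12}\,\|v\|^2}{M\sqrt d}\le\theta r+\frac{\theta^2\|v\|^2}{2r}.$$

Projection is nonexpansive, so this also bounds $\|\hat v-\mathrm{clip}_r(v)\|_{L^2}$. That quantity is at most $2r$ as well. Finally, $\min\{2r,\theta^2\|v\|^2/(2r)\}\le\theta\|v\|$. ∎

*Proof of Theorem 1.* Let $r_t$ be the radius at iteration $t$. Define

$$e^t=g^t-\nabla f(x^t),\qquad E_t=\|e^t\|_{L^2},\qquad \rho_t=\|r_t\|_{L^2},\qquad \nu^2=\frac{\sigma^2}{nb}.$$

These are finite, because clipping bounds each $g^t$ deterministically. For the analysis, suppose the minibatches are drawn even when $r_t=0$. The noise $\xi^t=\frac1n\sum_iy_i-\nabla f(x^t)$ satisfies $\|\xi^t\|_{L^2}\le\nu_j:=\nu(3/4)^j$, where $j=j(t)$.

**Error recursion.** For $t\ge1$, write $v=a+\xi^t-e^{p(t)}$ with $a=\nabla f(x^t)-\nabla f(x^{p(t)})$. For $t=0$, the same holds with $a=\nabla f(x^0)$ and $e^{p(0)}:=0$. Assumption 1 gives $\|a\|\le r_t$ in both cases, so

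$$\|\mathrm{clip}_{r_t}(v)-v\|\le\|a-v\|\le\|\xi^t\|+\|e^{p(t)}\|.$$

Since $e^t=\hat v-v+\xi^t$, Lemma 1 and Minkowski's inequality give

$$E_t\le\theta_j(2\rho_t+\nu_j+E_{p(t)})+E_{p(t)}+2\nu_j\le(1+\theta_j)\big(E_{p(t)}+2\nu_j+2\theta_j\rho_t\big).$$

Levels strictly increase along the chain $\mathcal A(t)=\{t,p(t),p(p(t)),\dots,0\}$. Also $\prod_j(1+\theta_j)\le e^{2/15}<1.2$ and $\sum_j\nu_j\le4\nu$. Unrolling the recursion gives

$$E_t\le9.6\nu+2.4\sum_{u\in\mathcal A(t)}\theta_{j(u)}\rho_u.\tag{2}$$

**Averaging over time.** Put $\bar G^2=\frac1T\sum_t\mathbb E\|g^t\|^2$ and $\bar E^2=\frac1T\sum_tE_t^2$. An index $u\ge1$ of level $j$ belongs to $\mathcal A(t)$ for exactly $2^j$ values of $t$. By Cauchy–Schwarz,

$$\rho_u^2\le L^2\eta^22^j\sum_{\tau=u-2^j}^{u-1}\mathbb E\|g^\tau\|^2.$$

For fixed $j$, these summation ranges are disjoint. So, for $j<J$, the level-$j$ term in the sum in (2) has root mean square over $t$ at most $\theta_j2^jL\eta\bar G$.

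We have $\sum_j\theta_j2^j\le0.2$, $\theta_J=1/(10T^2)$ and $L\eta=1/2$. Therefore

$$\bar E\le9.6\nu+\frac{0.24\sqrt{2L\Delta}}{T^2}+0.24\,\bar G,\qquad\text{and so}\qquad\bar E^2\le200\nu^2+\frac{L\Delta}{2T}+\frac{\bar G^2}4.$$

**Descent.** Smoothness of $f$ and $\eta=1/(2L)$ give

$$f(x^{t+1})\le f(x^t)-\tfrac\eta2\|\nabla f(x^t)\|^2-\tfrac\eta4\|g^t\|^2+\tfrac\eta2\|e^t\|^2.$$

Summing over $t$ and taking expectations,

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{4L\Delta}T-\frac{\bar G^2}2+\bar E^2\le\frac{5L\Delta}T+\frac{200\sigma^2}{nb}\le\epsilon^2.$$

**Costs.** The identity $\sum_{t<T}j(t)=T-1$ gives the bounds on $\sum_ts_{j(t)}$ and $d\sum_tk_{j(t)}$. At most $T2^{-j}$ iterations have level $j$, so $\sum_tb_{j(t)}\le T+bT\sum_j(8/9)^j\le T(1+9b)$. ∎

## B Estimating a Sum from Additive Shares

Information is measured in nats. We use the I-MMSE identity of Guo, Shamai, and Verdú (2005): if $\mathbb E\|X\|^2<\infty$ and $Y_\lambda=\sqrt\lambda X+W$ with $W$ an independent standard Gaussian vector, then

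$$I(X;Y_{\lambda})=\frac12\int_0^{\lambda}\mathbb E\|X-\mathbb E[X\mid Y_{\lambda'}]\|^2\,d\lambda'.$$

**Lemma 2.** *Let $\gamma\ge1$. Let $Z\sim\mathcal N(0,I_D)$ and $X_2,\dots,X_n\sim\mathcal N(0,\gamma^2I_D)$ be independent, and set $X_1=Z-\sum_{i\ge2}X_i$. Client $i$ knows $X_i$. Using independent public randomness, the clients write a transcript $\Pi$ of at most $B$ bits.*

*Let $S\subsetneq[n]$, and let $\hat Z$ be a function of the public randomness, $\Pi$ and $X_S=(X_i)_{i\in S}$. Suppose that $\|\hat Z\|^2\le D$ and $\mathbb E\langle\hat Z,Z\rangle\ge\kappa D$, where $\kappa\in(0,1]$. Then:*

*(a) $B\ln2\ge\frac D2(\kappa^2-\gamma^{-2})$.*

*(b) If $1\in S$ and $m=n-|S|$, then $B\ln2\ge\frac{mD}2(\kappa^2\ln m-15)$.*

*Proof.* Fix a value of the public randomness for which the correlation bound holds. The protocol is then deterministic, and $\Pi$ has entropy at most $B\ln2$. Each event $\{\Pi=\pi\}$ has the rectangle form $\bigcap_i\{X_i\in R_i^\pi\}$. Write $\alpha=\gamma^{-2}$.

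(a) Apply the Donsker–Varadhan inequality to the function $\kappa\langle\hat Z,Z\rangle$. Under the product of the marginals, its exponential has mean at most $e^{\kappa^2D/2}$. Hence $I(Z;\hat Z)\ge\kappa^2D/2$. On the other hand,

$$I(Z;\hat Z)\le I(Z;X_S)+B\ln2\le\tfrac D2\ln(1+\alpha)+B\ln2.$$

(b) For $i\notin S$, let $\mu_i(\lambda)$ be the minimum mean-square error for estimating $X_i$ from $(Y_\lambda,Z,\Pi)$, where $Y_\lambda=\sqrt\lambda X_i+W$. This function is nonincreasing. It is at most $D/(\alpha+\lambda)$, the error from $Y_\lambda$ alone.

Apply I-MMSE with and without conditioning on $(Z,\Pi)$. For every $\bar\lambda$,

$$\frac12\int_0^{\bar\lambda}\Big(\frac D{\alpha+\lambda}-\mu_i(\lambda)\Big)d\lambda=I(Y_{\bar\lambda};Z,\Pi)\le I(X_i;Z,\Pi)=I(X_i;\Pi\mid Z).$$

The vectors $X_i$ with $i\notin S$ are independent given $Z$, so the right sides sum to at most $B\ln2$. With $\bar\mu=\frac1m\sum_{i\notin S}\mu_i$, we obtain

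$$\frac m2\int_0^\infty\Big(\frac D{\alpha+\lambda}-\bar\mu(\lambda)\Big)d\lambda\le B\ln2.\tag{3}$$

We now bound $\bar\mu$ at one scale for each $k=2,\dots,m$.

**Auxiliary variables.** Fix $k$, put $t=1/(k+1)$, and choose $\mathcal K\subseteq[n]\setminus S$ of size $k$. Let $(W_i)_{i\in\mathcal K}$ be centered jointly Gaussian vectors, independent of $(X_1,\dots,X_n)$, with

$$\mathrm{Cov}(W_i,W_l)=\big((t-t^2\alpha)\mathbf 1_{i=l}-t^2\big)I_D.$$

This covariance is positive semidefinite because $t-t^2\alpha-t^2k\ge0$. Define

$$E_i=t\alpha X_i+tZ+W_i\quad(i\in\mathcal K),\qquad V_i=\begin{cases}X_i-E_i,&i\in\mathcal K,\\X_i,&i\notin\mathcal K.\end{cases}$$

Direct calculation gives $\mathrm{Cov}(E_i,E_l)=t\mathbf 1_{i=l}I_D$. It also gives $\mathrm{Cov}(E_i,X_l)=t\mathbf 1_{i=l}I_D$ for every $l\in[n]$, including $l=1$. Hence the $E_i$ are independent $\mathcal N(0,tI_D)$ vectors, and they are jointly independent of $V=(V_1,\dots,V_n)$.

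By the rectangle property, given $(V,\Pi)$ the $E_i$ remain independent, and $E_i$ is conditioned only on $V_i+E_i\in R_i^\Pi$. Thus $\hat E_i:=\mathbb E[E_i\mid V,\Pi]$ is a function of $(V_i,\Pi)$, and for $i\ne l$,

$$\mathbb E\langle\hat E_i,\hat E_l\rangle=\mathbb E\langle E_i,E_l\rangle=0.\tag{4}$$

**Correlation.** Since $X_S=V_S$, the estimate $\hat Z$ is a function of $(V,\Pi)$. It is also independent of the $W_i$. Therefore

$$\mathbb E\Big\langle\hat Z,\sum_{i\in\mathcal K}\hat E_i\Big\rangle=tk\,\mathbb E\langle\hat Z,Z\rangle+t\alpha\,\mathbb E\Big\langle\hat Z,\sum_{i\in\mathcal K}X_i\Big\rangle\ge tD(\kappa k-\sqrt k).$$

Cauchy–Schwarz and (4) yield

$$\frac1k\sum_{i\in\mathcal K}\mathbb E\|\hat E_i\|^2\ge t^2D(\kappa\sqrt k-1)_+^2.\tag{5}$$

**Mean-square error.** Put $u=k+1-\alpha\ge2$. Then $V_i+tZ=tuX_i-W_i$, and each coordinate of $W_i$ has variance $t^2(u-1)$. So, given $Z$, the vector $V_i$ is a Gaussian observation of $X_i$ with parameter

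$$\lambda_k=\frac{u^2}{u-1}\le u+2=k+3-\alpha.$$

Estimating $X_i$ by $V_i+\hat E_i$ shows that $\mu_i(\lambda_k)\le tD-\mathbb E\|\hat E_i\|^2$. Now average over $i\in\mathcal K$ and over all choices of $\mathcal K$. Using (5) and $(x-1)_+^2\ge x^2-2x$, we get

$$\bar\mu(\lambda_k)\le D\Big(\frac1{k+1}-\frac{\kappa^2k-2\sqrt k}{(k+1)^2}\Big).$$

On the unit interval where $\alpha+\lambda\in[k+3,k+4]$, the integrand in (3) is therefore at least

$$D\Big(\frac1{k+4}-\frac1{k+1}+\frac{\kappa^2k-2\sqrt k}{(k+1)^2}\Big)\ge D\Big(\frac{\kappa^2}k-\frac7{k^{3/2}}\Big).$$

The integrand is nonnegative elsewhere. Summing over $k=2,\dots,m$ bounds the integral below by $D(\kappa^2\ln m-15)$. ∎

## C A Gated Chain Function

Fix a nondecreasing $C^\infty$ function $\vartheta$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For $z\in\mathbb R^T$, define

$$\phi(y)=3\int_y^\infty\vartheta(w+2)\vartheta(3-w)\,dw,\qquad P(z)=\sum_{t=1}^T\phi(z_t)\prod_{j<t}\vartheta(z_j-4).$$

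The function $\phi$ is bounded, nonnegative and nonincreasing. It has slope $-3$ on $[-1,2]$ and vanishes on $[3,\infty)$.

**Bounds on $P$.** There is an absolute constant $c_1$ that bounds $P$, $\|\nabla P\|$ and $\|\nabla^2P\|$. To see this, note that the $t$-th summand is supported in the closed set $\{z_t\le3,\ z_j\ge4\text{ for all }j<t\}$. These sets are disjoint, so it suffices to bound the derivatives of one product $\prod_j\vartheta_j$, where $\vartheta_j=\vartheta(z_j-4)$.

Because $1-\vartheta\ge0$, we have $(\vartheta')^2\le C(1-\vartheta)$ with $C=2\|\vartheta''\|_\infty$. The squared gradient norm of the product is thus at most $C\sum_j(1-\vartheta_j)\prod_{k\ne j}\vartheta_k$. This is at most $C$, since the sum is the probability that exactly one of several independent events fails. In the same way, the off-diagonal part of the Hessian has squared Frobenius norm at most $2C^2$. Its diagonal entries are at most $\|\vartheta''\|_\infty$ in magnitude.

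**The function.** Set $a=c_1+6$ and $\psi(y)=a\int_{-\infty}^y\vartheta(w-1)\,dw$. Let $K\ge2c_1+1$ be a large absolute constant, fixed below, and let $R=2(a+K)\sqrt T$. For $q\in\mathbb R$, define

$$\Xi(z,q)=q+\sum_{t=1}^T\big(\psi'(z_t)^2-2z_t\psi'(z_t)\big),$$

$$G(z,q)=\frac q2+\vartheta\Big(2-\frac q{R^2}\Big)\Big[-\sum_{t=1}^T\psi(z_t)+\vartheta\Big(2-\frac{\Xi(z,q)}{K^2}\Big)P(z)\Big].$$

For $0\le t<T$, we say that $(z,q)$ *opens gate $t$* if

$$z_j\ge4\ \text{ for all }j\le t\qquad\text{and}\qquad q-2a\sum_{j\le t}z_j+a^2t\le2K^2.$$

**Lemma 3.** *Let $U_0\in\mathbb R^{d\times T}$ have orthonormal columns, and let $F(x)=G(U_0^\top x,\|x\|^2)$. There is an absolute constant $\ell_0$ such that:*

*(a) $F$ is $\ell_0$-smooth, and $F(0)-\inf F\le\ell_0T$.*

*(b) If $\|\nabla F(x)\|<1$, then $\|x\|<R$ and $(U_0^\top x)_T>5$.*

*(c) Suppose $z_j<1$ for all $j>t$, and $(z,q)$ does not open gate $t$. Then $\partial_{z_j}G(z,q)=0$ for all $j>t$. Moreover, $\nabla G(z,q)$ is unchanged if the coordinates $z_j$, $j>t$, are replaced by any other values below 1.*

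*Proof.* Write $y=U_0^\top x$ and $F_0(x)=\frac12\|x\|^2-\sum_t\psi(y_t)$. Then $\|\nabla^2F_0\|=O(1)$, and

$$\Xi:=\Xi(y,\|x\|^2)=\|\nabla F_0(x)\|^2.$$

Hence $\|\nabla_x\Xi\|=O(\sqrt\Xi)$. Also $\|\nabla_x^2\Xi\|=O(1)$, because $\psi'(y)^2-2y\psi'(y)$ is affine on each side of $[1,2]$.

The derivatives of $\Gamma(x)=\vartheta(2-\Xi/K^2)$ vanish unless $K^2\le\Xi\le2K^2$. Thus $\|\nabla\Gamma\|=O(1/K)$ and $\|\nabla^2\Gamma\|=O(1)$. Fix $K$ large enough that $\|\nabla\Gamma\|\le1$.

(a) On $\|x\|\le\sqrt2R$, the bracket in $G$ has value $O(T)$, gradient $O(\sqrt T)$ and Hessian $O(1)$ as a function of $x$. The factor in front of it has gradient $O(T^{-1/2})$ and Hessian $O(1/T)$, and it vanishes outside this ball. This proves smoothness. For the gap, $F(0)\le c_1$ and $F(x)\ge\frac12\|x\|^2-a\sqrt T\|x\|\ge-a^2T/2$.

(b) Suppose first that $\|x\|\ge R$. Then $\|\nabla F_0\|\ge R-a\sqrt T\ge2K$, so $\Gamma$ vanishes near $x$. Since $\vartheta'\ge0$ and $\psi\ge0$, the gradient $\nabla F(x)$ equals $x$ times a scalar that is at least 1, plus a vector of norm at most $a\sqrt T$. So $\|\nabla F(x)\|\ge1$.

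Now let $\|x\|<R$, where $F=F_0+\Gamma P$. If $\Xi\ge K^2$, then $\|\nabla F\|\ge K-2c_1\ge1$. If $\Xi<K^2$, then $\Gamma=1$ near $x$, and the derivative of $F$ along column $t$ of $U_0$ is

$$y_t-\psi'(y_t)+\partial_tP(y).$$

If some $y_t\in[2,5]$, this is at most $5-a+c_1=-1$. If there is no such coordinate but some coordinate is below 2, let $t$ be the first one. All earlier coordinates then exceed 5, so $P=\phi(y_t)$ locally. The derivative is at most $y_t+\phi'(y_t)\le-1$. The only remaining case is that all coordinates exceed 5.

(c) On the open set where $z_j<1$ for all $j>t$, these coordinates do not enter $\Xi$ or $\sum_j\psi(z_j)$, and the summands of $P$ after the $(t+1)$-st vanish. They can enter $G$ only through

$$\vartheta(2-\Xi/K^2)\Big(\prod_{j\le t}\vartheta(z_j-4)\Big)\phi(z_{t+1}).$$

If gate $t$ is not opened, then either some $z_j<4$ with $j\le t$, or $\Xi>2K^2$. In both cases this term vanishes in a neighborhood of $(z,q)$. ∎

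## D Proof of Theorem 2

Let $\ell=\ell_0+1$. It suffices to prove $B=\Omega(ndT\log n)$ for

$$x^0=0,\qquad L=\ell,\qquad\Delta=\ell T,\qquad\epsilon=\tfrac14,$$

with any integer $T\ge3$ and any $\sigma>0$. The general case follows by replacing $f_i(x;\xi)$ with $\frac{L\lambda^2}\ell f_i(\frac{x-x^0}\lambda;\xi)$, where $\lambda=4\ell\epsilon/L$ and $T=\lfloor L\Delta/(16\ell^2\epsilon^2)\rfloor$. This multiplies all gradients by $4\epsilon$.

Define the absolute constants

$$C_0=4K+2a,\qquad\kappa=\frac1{8C_0},\qquad\gamma=\frac2\kappa.$$

Below, $C_*$ denotes constants that depend only on $n,N,T$. We fix $\tau\in(0,\frac12)$ sufficiently small in terms of $n,N,T,\sigma$, and then let $d\to\infty$. All $o(1)$ terms are uniform over protocols. Let $\mathcal B=\{x:\|x\|\le\sqrt2R\}$.

### D.1 The random instance

Draw $d\times T$ matrices $Z,X_1,\dots,X_n$ with the distribution in Lemma 2. Put

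$$U=Z/\sqrt d,\qquad A_i=nX_i/\sqrt d,$$

so that $\frac1n\sum_iA_i=U$. Let $u_t$ and $A_{i,t}$ denote their $t$-th columns.

Let $\mathcal G$ be the event that $\|A_i\|_{\rm op}\le2n\gamma$ for all $i\ge2$, and that $\|U-U_0\|_{\rm op}\le\tau$ for some $U_0$ with orthonormal columns. The law of large numbers for the $T\times T$ Gram matrices, together with the polar decomposition, gives $\mathbb P(\mathcal G)=1-o(1)$.

Let $\beta=1/(100n^2NT)$. Fix a 1-periodic $C^\infty$ function $\varphi$ such that $\varphi'=1$ outside a set of measure $\beta$ in each period. Draw $\omega$ uniformly from $[0,1]$.

A data sample is a pair $\xi=(\zeta,\chi)$ of independent variables, with $\zeta$ uniform on $[-\tau,\tau]^T$ and $\chi\sim\mathcal N(0,\frac{\sigma^2}{2d}I_d)$. Define

$$F_\zeta(x)=G(U^\top x+\zeta,\|x\|^2),\qquad w_t(x;\zeta)=\partial_{z_t}G(U^\top x+\zeta,\|x\|^2),$$

$$h_i(x;\zeta)=\frac1d\sum_{t=1}^Tw_t(x;\zeta)\,\varphi\big(d\langle A_{i,t}-u_t,x\rangle+\omega\big)\quad(i\ge2),\qquad h_1=-\sum_{i\ge2}h_i,$$

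$$f_i(x;\xi)=F_\zeta(x)+h_i(x;\zeta)+\langle\chi,x\rangle.$$

The terms $h_i$ cancel, so $f=\mathbb E_\zeta F_\zeta$.

**The instance is admissible on $\mathcal G$.** Let $F$ be the function of Lemma 3 for $U_0$. Outside $\mathcal B$ we have $F_\zeta=F=\frac12\|x\|^2$ and $w_t=0$. Inside $\mathcal B$, the arguments of $G$ lie in a compact set that depends only on $T$. By the chain rule, $F_\zeta-F$ and its first two derivatives are bounded by $C_*\tau$. For small $\tau$, Assumption 1 holds and $\|\nabla f-\nabla F\|\le\frac12$.

For $i\ge2$, abbreviating the arguments of $\varphi$,

$$\nabla h_i=\sum_tw_t\,\varphi'(\cdot)\,(A_{i,t}-u_t)+\frac1d\sum_t\varphi(\cdot)\nabla w_t.\tag{6}$$

The arguments of $\varphi$ do not involve $\zeta$. So $\nabla F_\zeta+\nabla h_i$ is $C_*$-Lipschitz in $\zeta$ for every $i$, uniformly in $x$ and $d$. The oracle variance is at most $C_*\tau^2+\sigma^2/2\le\sigma^2$, and Assumption 2 holds.

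We record two further consequences of $\mathcal G$ for small $\tau$. By Lemma 3(b),

$$\|\nabla f(x)\|<\tfrac12\quad\Longrightarrow\quad x\in\mathcal B\ \text{ and }\ \langle u_T,x\rangle\ge1.\tag{7}$$

Let $p_t$ be $a$ times the sum of the first $t$ columns of $U_0$. Expanding $\|x-p_t\|^2$ shows that, for $x\in\mathcal B$,

$$(U^\top x+\zeta,\|x\|^2)\text{ opens gate }t\quad\Longrightarrow\quad\|x-p_t\|^2\le2K^2+C_*\tau\le4K^2.\tag{8}$$

A query outside $\mathcal B$ returns $x+\chi$, which the client can generate from the seed. We may therefore assume that all queries lie in $\mathcal B$.

### D.2 Three experiments

Independently of everything else, draw a uniform subset $\mathcal J\subset[d]$ of size $\lceil\sqrt d\rceil$. Define the sketch

$$\tilde y_t(x)=\frac d{|\mathcal J|}\sum_{k\in\mathcal J}U_{kt}x_k,\qquad t\in[T].$$

We run the protocol in three ways. For each call we record the client $i$, the query $x$, a vector $z\in\mathbb R^T$, and the answer.

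- **Real.** Here $z=U^\top x+\zeta$, and the answer is $\nabla f_i(x;\xi)$.
- **Ideal.** Here $z=U^\top x+\zeta$, and the answer is
$$2\,\partial_qG(z,\|x\|^2)\,x+A_i\nabla_zG(z,\|x\|^2)+\chi.\tag{9}$$
- **Simulated.** Here $z=\tilde y(x)+\zeta$, and the answer is (9).

The full record also includes the seed, the matrices, $\omega$ and $\mathcal J$. By coupling one call at a time, the total variation (TV) distance between two records is at most the expected sum of the one-call TV distances. We take this expectation in the ideal experiment, where $(\omega,\mathcal J)$ is independent of the matrices and the queries.

**Real vs. ideal.** At a given call, with probability at least $1-nT\beta$ over $\omega$, every factor $\varphi'(\cdot)$ in (6) equals 1. If $\mathcal G$ also holds, then $\nabla h_i$ is within $C_*/d$ of $(A_i-U)\nabla_zG$. This includes $i=1$, because $\sum_i(A_i-U)=0$.

Given $z$, the two answers are then Gaussians with covariance $\frac{\sigma^2}{2d}I_d$ whose means differ by at most $C_*/d$. Their TV distance is at most $C_*/(\sigma\sqrt d)$. There are at most $nN$ calls, so

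$$\mathrm{TV}(\text{real},\text{ideal})\le\tfrac1{100}+o(1).\tag{10}$$

**Ideal vs. simulated.** The one-call TV distance is at most $\|\tilde y(x)-U^\top x\|_1/(2\tau)$. Over the choice of $\mathcal J$, the variable $\tilde y_t(x)$ has mean $\langle u_t,x\rangle$ and variance at most

$$\frac1{|\mathcal J|}\sum_kZ_{kt}^2x_k^2\le\frac{2R^2}{|\mathcal J|}\max_{k,t}Z_{kt}^2.$$

Since $\mathbb E\max_{k,t}|Z_{kt}|\le\sqrt{2\ln(2dT)}$, we obtain

$$\mathrm{TV}(\text{ideal},\text{simulated})=o(1).\tag{11}$$

### D.3 A successful protocol opens every gate

Let $\mathcal O$ be the event that, for each $t=0,\dots,T-1$, some call opens gate $t$ and has $z_j<1$ for all $j>t$.

**Lemma 4.** *In the ideal experiment, $\mathbb P(\mathcal G\cap\mathcal O)\ge2/3$ for large $d$.*

*Proof.* Define a truncated experiment with the same seed, matrices and samples. It keeps a counter, initially 0. When a call is made with the counter at $t<T$, the counter increases by one if the call opens gate $t$. This test uses only the first $t$ columns of $U$. The call is then answered as in the ideal experiment, but with all columns of $U$ and $A_i$ beyond the updated counter replaced by zero.

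While the counter is below $j$, the run is independent of $u_j\sim\mathcal N(0,I_d/d)$. Let $\mathcal E$ be the event that some query, or an output lying in $\mathcal B$, satisfies $|\langle u_j,x\rangle|\ge\frac12$ for an index $j$ larger than the counter at the time $x$ is chosen. Chebyshev's inequality and a union bound give

$$\mathbb P(\mathcal E)\le(nN+1)\,T\cdot\frac{8R^2}d=o(1).$$

Outside $\mathcal E$, the truncated and ideal runs agree, by induction on the calls. Consider a call, and let $t'$ be the updated counter. If $t'=T$, nothing is truncated. Otherwise, both versions of $z$ agree in their first $t'$ coordinates and are below 1 in the others. Neither opens gate $t'$: either the test for this gate has just failed, or the counter has just increased and $z_{t'}<1$. Lemma 3(c) shows that the answers coincide.

Outside $\mathcal E$, the event $\mathcal O$ holds if the counter reaches $T$. If it does not, the output either lies outside $\mathcal B$ or has $\langle u_T,\hat x\rangle<\frac12$.

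In the real experiment, on $\mathcal G$, the protocol's guarantee and Markov's inequality give $\|\nabla f(\hat x)\|<\frac12$ with conditional probability at least $3/4$. By (7) and (10), the event $\mathcal G\cap\{\hat x\in\mathcal B,\ \langle u_T,\hat x\rangle\ge1\}$ has ideal probability at least $0.74-o(1)$. Outside $\mathcal E$, this event implies $\mathcal O$. ∎

### D.4 From optimization to estimation

Choose proper subsets $S_1,S_2$ whose union is $[n]$. For $n=2$, take the two singletons. For $n\ge3$, let both contain client 1 and split the remaining clients as evenly as possible. Each complement then has size at least $n/4$.

For $S\in\{S_1,S_2\}$, define a matrix $\hat U^S$ column by column. For column $t$, look for two recorded calls $(x,z)$ and $(x',z')$, both made by clients in $S$, such that

$$\|x'-x\|\le C_0\qquad\text{and}\qquad z'_t-z_t\ge3.$$

Take the first such pair, ordering calls by client and local call number, and set $\hat u_t=(x'-x)/C_0$. If there is no such pair, set $\hat u_t=0$. Always $\|\hat u_t\|\le1$. In the ideal experiment, every nonzero column satisfies

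$$\langle\hat u_t,u_t\rangle\ge(3-2\tau)/C_0\ge2/C_0.$$

On $\mathcal G\cap\mathcal O$, form $\lfloor T/3\rfloor\ge T/5$ disjoint triples of consecutive gates. In each triple, two gates $t<t'$ have their calls from $\mathcal O$ made by clients in the same set $S$. By (8), the two queries are at distance at most $4K+2a=C_0$. Coordinate $t'$ of $z$ is below 1 in the call for gate $t$, and at least 4 in the call for gate $t'$. So column $t'$ of $\hat U^S$ is nonzero.

By Lemma 4, one fixed $S\in\{S_1,S_2\}$ therefore satisfies

$$\mathbb E_{\rm ideal}\langle\hat U^S,U\rangle\ge\frac12\cdot\frac23\cdot\frac T5\cdot\frac2{C_0}=\frac{2T}{15C_0}.$$

In both the ideal and simulated experiments, $\langle\hat U^S,U\rangle$ has second moment at most $T\,\mathbb E\|U\|_F^2=T^2$. By (11) and Cauchy–Schwarz, its expectation changes by $o(1)$ when we pass to the simulated experiment. Deleting the rows in $\mathcal J$ changes it by at most $T\sqrt{|\mathcal J|/d}=o(1)$.

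Let $d'=d-|\mathcal J|$ and $D=d'T$. Let $Z'$ be $Z$ with these rows deleted, and let $\hat Z$ be $\sqrt{d'}\,\hat U^S$ with these rows deleted. Since $2/15>1/8$, for large $d$ we have

$$\|\hat Z\|_F^2\le D,\qquad\mathbb E_{\rm simulated}\langle\hat Z,Z'\rangle\ge\kappa D.$$

The simulated experiment is a protocol of the kind in Lemma 2. Its public randomness consists of the seed, all samples $(\zeta,\chi)$, the set $\mathcal J$, and the rows in $\mathcal J$ of every $X_i$. The remaining rows are independent of these data and have the required distribution.

The public rows determine $\tilde y$. So client $i$ can compute $z$ and the answer (9) from the public randomness and $X_i$, without any communication. Hence the transcript still has at most $B$ bits, and $\hat Z$ is a function of the public randomness, the transcript and $X_S$.

Lemma 2(a) gives $B\ln2\ge\frac38\kappa^2D$. For $n\ge3$, Lemma 2(b) gives $B\ln2\ge\frac{mD}2(\kappa^2\ln m-15)$ with $m\ge n/4$. Since $\kappa$ is absolute, the second bound is $\Omega(nD\log n)$ once $n$ exceeds an absolute constant, and the first covers all smaller $n\ge2$. Finally, $D\ge dT/2$ for large $d$, so $B=\Omega(ndT\log n)$. ∎

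Corollary 1 follows by combining Theorem 2 with the rounded variant in Theorem 1, and by dividing the bit lower bound by the $O(n\delta d)$ bits sent in one round.
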